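# Generic pattern formation for singular Cucker–Smale flocks with decentralized control in dimension $d\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the all-to-all Cucker–Smale system with weight $r^{-\alpha}$, $\alpha\ge1$, under the decentralized formation control of Choi, Kalise, Peszek and Peters, whose weight is $(1+r)^{-\beta}$. Their pattern formation result assumes a priori that no collision occurs at $t=\infty$. For $d\ge2$ and any number of agents, we prove that the bounded solutions violating this assumption start from a set of codimension at least $d-1$. This holds for almost every target pattern, and for every target with distinct points if $\alpha>1$ and $\beta\le1/2$. For these targets and $\beta\le1$, the pattern forms exponentially fast from an open set of initial data of full measure, whose complement has codimension exactly $d-1$.

**Key words.** Multi-agent systems, singular alignment, formation control, asymptotic collisions.

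**AMS subject classifications.** 34D05, 34H05, 93A14, 93C10.

## 1. Introduction

Multi-agent systems describe how coordinated motion arises from pairwise interactions, in animal groups as well as in fleets of vehicles. A controlled swarm is usually expected to agree on a velocity, to avoid collisions and to assume a prescribed shape. The last two requirements compete, since the mechanism that keeps the agents apart may also block their way to the target.

This paper concerns that competition in the model of Choi, Kalise, Peszek and Peters [3], which couples singular all-to-all alignment with a feedback acting along a chain of agents. They exclude collisions in finite time. They also prove [3, Proposition 6.2] that a flocking solution converges to the target, provided that
$$\liminf_{t\to\infty}|x_i(t)-x_j(t)|>0\qquad\text{for all } i\ne j. \tag{1.1}$$
This is a hypothesis on the unknown trajectory, and it is verified in [3] only under a smallness condition on the data. Their simulations include a symmetric planar configuration for which (1.1) fails, and suggest that such failures are rare.

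Let us place the question in the literature. The alignment law goes back to Cucker and Smale [7]. Finite-time collision avoidance for weights $r^{-\alpha}$ with $\alpha\ge1$ was proved in [2] and extended to several classes of digraphs in [10]. The uncontrolled singular dynamics on the line is classified in [14], and asymptotic collisions are studied in [11] for a model with a bonding force. For formation control, exponential convergence was obtained in [5] for bounded weights. It was obtained in [4] for one-dimensional strings with nearest-neighbour singular alignment, again under a separation hypothesis that is checked for small data. To our knowledge, (1.1) has remained open for large data in the model of [3], where clusters of any size can collapse, possibly on several scales.

Our main result, Theorem 6.1, states that for $d\ge2$ the bounded solutions violating (1.1) start from countably many Lipschitz submanifolds of codimension at least $d-1$. All other bounded solutions converge exponentially to the target. The result holds for all $\alpha\ge1$ and $\beta>0$ for almost every target. If $\alpha>1$ and $\beta\le1/2$, it holds for every target with distinct points. When $\beta\le1$ all solutions are bounded, so no smallness condition remains, and we show that the codimension is exactly $d-1$.

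The proof has two parts. We first show that asymptotic collisions are self-similar, using a rescaling in the spirit of McGehee's blow-up in celestial mechanics [12]. We then compare two collapsing solutions. The symmetry of the alignment force makes the torque of the limiting control on a collapsing cluster almost conserved, and this yields $d-1$ constraints. The conclusion is analogous to the improbability of collisions in the $n$-body problem [13, 9], although our flow does not preserve volume.

Section 2 introduces the model, and Section 3 collects a priori estimates. Section 4 identifies the possible limit configurations. Section 5 describes asymptotic collisions, and Section 6 contains the pattern formation theorem.

## 2. Problem description

Throughout, $n\ge2$, $d\ge2$, $\alpha\ge1$ and $\beta,K,M>0$. The positions and velocities $x_i,v_i\in\mathbb R^d$ satisfy
$$\dot x_i=v_i,\qquad \dot v_i=\frac Kn\sum_{j\ne i}\frac{v_j-v_i}{|x_i-x_j|^{\alpha}}+Mu_i,\qquad i=1,\dots,n, \tag{2.1}$$
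with the control
$$u_i=\tau(x_{i-1}-x_i-z_{i-1})-\tau(x_i-x_{i+1}-z_i),\qquad \tau(\xi)=\phi(|\xi|^2)\xi,\qquad \phi(r)=(1+r)^{-\beta}.$$
Terms containing $x_0$ or $x_{n+1}$ are omitted. Rescaling time, which changes $M$, we take $K=n$. The mean velocity is conserved, so we work in the centre-of-mass frame:
$$X=\Big\{x\in(\mathbb R^d)^n:\sum_ix_i=0\Big\},\qquad \Omega=\{(x,v)\in X^2: x_i\neq x_j\text{ for }i\ne j\}.$$
The dimension of $\Omega$ is $N=2d(n-1)$. The *target* is the point $p\in X$ with $p_i-p_{i+1}=z_i$. We always assume that $p_1,\dots,p_n$ are distinct.

For a pair $e=\{i,j\}$ with $i<j$ we write $h_e=h_i-h_j$, and
$$r_e=|x_e|,\qquad \psi_e=r_e^{-\alpha},\qquad J_e=\psi_ev_e.$$
Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the Euclidean product and norm. Define the positive definite operator $L=L(x)$ on $X$ and the potential $V$ by
$$\langle Lh,\zeta\rangle=\sum_e\psi_e\,h_e\cdot\zeta_e,\qquad V(x)=U(x-p),\qquad U(h)=\frac M2\sum_{i=1}^{n-1}\int_0^{|h_i-h_{i+1}|^2}\phi(r)\,dr .$$
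With $F=-\nabla V$, the system becomes
$$\dot x=v,\qquad a:=\dot v=F(x)-L(x)v. \tag{2.2}$$

Since $\langle\nabla U(h),h\rangle>0$ for $h\ne0$, the force $F$ vanishes only at $p$. With $s=|\xi|^2$, the eigenvalues of $D\tau(\xi)$ are
$$(1+s)^{-\beta}\qquad\text{and}\qquad(1+s)^{-\beta-1}\big(1+(1-2\beta)s\big). \tag{2.3}$$
Thus $D^2V$ is positive definite at $p$, and on all of $X$ if $\beta\le1/2$.

We use two results of [3, Theorem 4.1 and Lemma 3.1]. Every datum in $\Omega$ generates a unique smooth solution, which stays in $\Omega$ for all $t\ge0$. Along it,
$$E=\tfrac12|v|^2+V(x)\qquad\text{satisfies}\qquad \dot E=-D,\quad D=\langle Lv,v\rangle .$$
Each term of $V$ is therefore at most $E(0)$. Hence the solution is bounded whenever
$$\beta\le1,\qquad\text{or}\qquad \beta>1\ \text{ and }\ E(0)<E_*:=\frac{M}{2(\beta-1)}. \tag{2.4}$$

We denote by $\mathcal B\subset\Omega$ the set of data whose solution tends to $(p,0)$. We denote by $\mathcal S\subset\Omega$ the set of data whose solution is bounded and violates (1.1). The letters $c,C$ stand for positive constants independent of time, which may depend on the solution in Sections 3–5. The symbol $\asymp$ denotes two-sided bounds with such constants.

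## 3. Preliminaries: A priori estimates

We begin with a classical fact about electrical networks (see [8]): no edge carries more than the total injected current.

**Lemma 3.1.** *If $h\in X$ and $g=L(x)h$, then $\psi_e|h_e|\le\sqrt n\,|g|$ for every pair $e$.*

*Proof.* Let $e=\{i,j\}$ with $h_i\ne h_j$. Put $\omega=(h_i-h_j)/|h_i-h_j|$ and $B=\{k:\omega\cdot h_k\ge\omega\cdot h_i\}$. Then
$$\sqrt n\,|g|\ge\sum_{k\in B}\omega\cdot g_k=\sum_{k\in B,\ l\notin B}\psi_{kl}\,\omega\cdot(h_k-h_l)\ge\psi_e|h_e|.\qquad\square$$

**Lemma 3.2.** *Along a bounded solution, all $J_e$ are bounded and $v,a\to0$. Moreover, with $\mu=\max_e|v_e|/r_e$,*
$$\frac d{dt}|a|^2\le-c|a|^2+C|v|^2+C\mu^2D. \tag{3.1}$$

*Proof.* Boundedness gives $L\ge c$ on $X$. We have $\dot a=-La-D^2V(x)v-\dot Lv$ and $|\dot\psi_e|\le\alpha\mu\psi_e$. Hence
$$\frac12\frac d{dt}|a|^2\le-\langle La,a\rangle+C|v||a|+\alpha\mu D^{1/2}\langle La,a\rangle^{1/2},$$
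and Young's inequality gives (3.1).

Lemma 3.1 applied to $Lv=F-a$ yields $|J_e|\le C(1+|a|)$. Since $|v_e|/r_e=|J_e|r_e^{\alpha-1}$, we also get $\mu\le C(1+|a|)$. Therefore
$$\frac d{dt}|a|^2\le-c|a|^2+CD\,(1+|a|^2).$$
As $D$ is integrable, Gronwall's inequality shows first that $a$ is bounded and then that $a\to0$. Finally, $v$ is Lipschitz and square integrable, so $v\to0$. $\square$

In particular, a bounded solution satisfies
$$|\dot r_e|\le|v_e|\le Cr_e^\alpha,\qquad D\le C|v|,\qquad\text{and, if }\alpha>1,\quad r_e\ge c\,t^{-1/(\alpha-1)}\ \text{ for }t\ge1. \tag{3.2}$$

We also need two elementary lemmas on differential equations. The first is a form of the roughness of exponential dichotomies [6]. A matrix is called hyperbolic if it has no eigenvalue on the imaginary axis.

**Lemma 3.3.** *For a hyperbolic matrix $\mathcal M$ there are $\eta,C>0$ with the following property. If $Y$ and $g\geq 0$ are bounded and $|\dot Y-\mathcal MY|\le\eta|Y|+g$ on $[t_0,\infty)$, then*
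$$|Y(t)|\le Ce^{-\eta(t-t_0)}|Y(t_0)|+C\int_{t_0}^\infty e^{-\eta|t-s|}g(s)\,ds .$$

*Proof.* Integrate the stable component from $t_0$ and the unstable component from $+\infty$. For some $\nu,C_0>0$ depending only on $\mathcal M$, this gives
$$|Y(t)|\le C_0e^{-2\nu(t-t_0)}|Y(t_0)|+C_0\int_{t_0}^\infty e^{-2\nu|t-s|}(\eta|Y|+g)\,ds.$$
We have $e^{-2\nu|\cdot|}*e^{-\nu|\cdot|}\le\frac2\nu e^{-\nu|\cdot|}$. For $\eta\le\min\{\nu,\nu/(4C_0)\}$, iterating the inequality therefore gives a convergent geometric series and the stated bound. $\square$

**Lemma 3.4.** *Let $\mathcal W$ be a smooth function and $\mathcal L$ a smooth field of positive definite matrices on an open subset of a Euclidean space. If a $C^1$ curve $\xi(s)$ stays in a compact subset and $\mathcal L(\xi)\xi'=\nabla\mathcal W(\xi)+O(e^{-cs})$, then $\xi'\to0$ as $s\to\infty$.*

*Proof.* The derivative $\xi'$ is bounded, and $\frac d{ds}\mathcal W(\xi)\ge c|\xi'|^2-Ce^{-cs}$. Hence $\xi'$ is square integrable. The function $(\mathcal L^{-1}\nabla\mathcal W)(\xi(s))$ is then Lipschitz and square integrable, so it tends to zero. $\square$

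## 4. Flocking behavior: Limit configurations

In this section we determine where a bounded solution can accumulate. For a partition $\mathcal P$ of $\{1,\dots,n\}$, let $X_{\mathcal P}\subset X$ be the space of configurations that are constant on each block. Let $\Pi$ be the orthogonal projection of $X$ onto $X_{\mathcal P}$, and let $\Pi^\perp=I-\Pi$.

The *clusters* of $y\in X$ are the classes of the relation $y_i=y_j$. We call $y\neq p$ a *deadlock* if $\sum_{i\in B}F_i(y)=0$ for every cluster $B$. Equivalently, $y$ is a critical point of $V|_{X_{\mathcal P}}$, where $\mathcal P$ is its partition into clusters. Since $F(y)\ne0$, a deadlock has a cluster with at least two agents.

**Proposition 4.1.** *The set $\mathcal B$ is open. Solutions starting in $\mathcal B$ converge exponentially and satisfy $\inf_{t\ge0}\min_er_e>0$. Every other bounded solution starts in $\mathcal S$, and all limit points of its position $x(t)$ are deadlocks.*

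*Proof.* The linearization at $(p,0)$ is $\ddot h+L(p)\dot h+D^2V(p)h=0$, and both matrices are positive definite. Thus $(p,0)$ is locally exponentially stable, which gives the first two assertions.

Let $y$ be a limit point of $x(t)$ for a bounded solution, and let $B$ be a cluster of $y$. By Lemma 3.2, the right-hand side of
$$\sum_{i\in B}F_i(x)=\sum_{i\in B}a_i+\sum_{i\in B,\ j\notin B}\psi_{ij}(v_i-v_j)$$
tends to zero along times at which $x\to y$. Hence $y$ is a deadlock or $y=p$. In the second case, local stability shows that the solution starts in $\mathcal B$. $\square$

We call the target $p$ *regular* if every deadlock $y$, with partition $\mathcal P$, has the following two properties.

- **(R1)** No nonempty proper subset $B$ of a cluster satisfies $\sum_{i\in B}F_i(y)=0$.
- **(R2)** The Hessian of $V|_{X_{\mathcal P}}$ at $y$ is nondegenerate.

**Proposition 4.2.** *For every $\beta>0$, Lebesgue almost every $p\in X$ is a regular target.*

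*Proof.* Use the coordinates $\xi_i=h_i-h_{i+1}$ for $h\in X$, and $g_1+\dots+g_i$ for $g=\nabla U(h)$, where $1\le i<n$. Then $\nabla U$ is the product map $(\xi_i)\mapsto(M\tau(\xi_i))$. By (2.3), $\tau$ is a local diffeomorphism off the possibly empty sphere $(2\beta-1)|\xi|^2=1$. On that sphere it is a dilation. So $X$ is a countable union of sets on which $\nabla U$ is bi-Lipschitz, and taking preimages under $\nabla U$ does not increase Hausdorff dimension.

Put $Z_{\mathcal P}=(\nabla U)^{-1}(X_{\mathcal P}^\perp)$, so that $\dim Z_{\mathcal P}\le\dim X_{\mathcal P}^\perp$. Fix $\mathcal P$ with $m=\dim X_{\mathcal P}^\perp>0$, and let $Z^0\subset Z_{\mathcal P}$ be the subset on which $D^2U$ is singular. The set $\nabla U(Z^0)$ lies in the union of the proper quadrics $\{g\in X_{\mathcal P}^\perp:|g_1+\dots+g_i|=c_*\}$, for some $c_*>0$. Hence $\dim Z^0\le m-1$. The remainder $Z_{\mathcal P}\setminus Z^0$ is a smooth $m$-dimensional manifold, with tangent space $\ker\Pi D^2U(h)$ at $h$.

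Let $y$ be a deadlock for $p$ with partition $\mathcal P$. Then $h=y-p\in Z_{\mathcal P}$ and $\Pi^\perp p=-\Pi^\perp h$. If (R1) fails, then $h\in Z_{\mathcal P'}$ for a strictly finer partition $\mathcal P'$, and $\dim Z_{\mathcal P'}<m$. If (R2) fails, then either $h\in Z^0$ or $h$ is a critical point of $\Pi^\perp$ restricted to $Z_{\mathcal P}\setminus Z^0$.

The dimension bounds and Sard's theorem place $\Pi^\perp p$ in a null subset of $X_{\mathcal P}^\perp$ in each case. There are finitely many partitions, and almost every $p$ has distinct points. $\square$

From now on we work under the hypothesis

**(H)** *Either $p$ is regular, or $\alpha>1$ and $\beta\le1/2$.*

In both cases (R2) holds at every deadlock. Deadlocks are then isolated critical points of the finitely many functions $V|_{X_{\mathcal P}}$, so there are at most countably many. The limit set of a bounded solution is connected. Consequently, under (H), *for every solution starting in $\mathcal S$ the position $x(t)$ converges to a single deadlock.*

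## 5. Collisional behavior: Asymptotic profile

In this section we fix a solution starting in $\mathcal S$, with limit $y$ and partition $\mathcal P$. All estimates are for large $t$. A pair is *internal* if it lies in a cluster of $y$, and *external* otherwise. We put
$$F^*=F(y)\ne0,\qquad H=D^2V(y),\qquad f=Lv-F^*=F(x)-F^*-a .$$
By Lemma 3.2, $f\to0$.

For a set $A$ of at least two agents, let $\Pi_A$ restrict a configuration to $A$ and subtract its mean over $A$. Let $L_A$ be defined like $L$, using only the pairs contained in $A$. We write
$$G_A=\Pi_AF^*,\qquad f_A=L_Av-G_A,\qquad \iota_A=\frac{\max_{e\subset A}r_e}{\min_{i\in A,\,j\notin A}r_{ij}},$$
with $\iota_A=0$ if $A$ contains all agents. A pair *crosses* $A$ if exactly one of its elements is in $A$.

**Theorem 5.1.** *Assume (H). There are numbers $\theta_e\in[0,1]$ and $\sigma>0$, a set $A$ of at least two agents, and a scale*
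$$\rho(t)=t^{-1/(\alpha-1)}\ \text{ if }\alpha>1,\qquad \rho(t)=e^{-\lambda t}\ \text{ with }\lambda>0\ \text{ if }\alpha=1,$$
*such that the following hold with $\kappa=-\dot\rho/\rho$.*

1. *Every pair satisfies $v_e=-\theta_e\kappa x_e+o(\kappa r_e)$, and hence $r_e=\rho^{\theta_e+o(1)}$.*
2. *We have $\theta_e=1$ if $e\subset A$, and $\theta_e<1$ if $e$ crosses $A$. Internal pairs have $\theta_e>0$, and they have $\theta_e=1$ if $p$ is regular and $\alpha>1$.*
3. *We have $G_A\ne0$ and $|f_A|+|a|=O(\rho^\sigma)$.*

*For a given $y$, only finitely many scales $\rho$ and families $(\theta_e)$ occur. If $\alpha>1$, every internal pair satisfies $r_e\asymp t^{-1/(\alpha-1)}$ or $r_e\asymp t^{-1/\alpha}$.*

Note that $\kappa$ is a constant multiple of $\rho^{\alpha-1}$. When $\alpha>1$ we also write $R=t^{-1/\alpha}$, so that $\rho^\alpha=\rho/t$ and $R^\alpha=1/t$.

The proof needs two lemmas. The first concerns the largest gap across which $F^*$ exerts a net force:
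$$\ell(t)=\max\Big\{\min_{i\in B,\,j\notin B}r_{ij}(t)\ :\ B\subset\{1,\dots,n\},\ \sum_{i\in B}F_i^*\ne0\Big\}.$$

**Lemma 5.2.** *We have $\ell\asymp\rho$ if $\alpha>1$, and $\ell\le Ce^{-ct}$ if $\alpha=1$. If $p$ is regular, then $r_e\le n\ell$ for all internal pairs. Moreover,*
$$|\langle F^*,\zeta\rangle|\le C\max_{e:\,r_e\le\ell}|\zeta_e|\qquad\text{for all }\zeta\in X, \tag{5.1}$$
$$|L^{-1}F^*|\le C\ell^\alpha,\qquad |v_e|\le C(\ell^\alpha+|f|r_e^\alpha), \tag{5.2}$$
$$|f_A|\le|f|+C\min\{\iota_A,1\}\qquad\text{for every }A. \tag{5.3}$$

*Proof.* By the definition of $\ell$, the sum of $F^*$ over each connected component of the graph $\{e:r_e\le\ell\}$ is zero. This proves (5.1). A set with nonzero total force splits a cluster, so $\ell\to0$, and the components eventually lie inside clusters. Under (R1) they coincide with the clusters, which gives $r_e\le n\ell$ for internal pairs.

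Taking $\zeta=L^{-1}g$ in (5.1) and using Lemma 3.1, we find $|\langle L^{-1}F^*,g\rangle|\le C\ell^\alpha|g|$. Since $v=L^{-1}F^*+L^{-1}f$, another application of Lemma 3.1 gives (5.2).

Let $B$ attain the maximum defining $\ell$. Let $\zeta$ equal $\sum_{i\in B}F_i^*$ on $B$ and zero elsewhere, and subtract its mean. Then
$$\langle F^*,L^{-1}F^*\rangle\ge\frac{\langle F^*,\zeta\rangle^2}{\langle L\zeta,\zeta\rangle}\ge c\,\ell^\alpha .$$
Hence $P=-\langle F^*,x\rangle$ satisfies
$$-\dot P=\langle L^{-1}F^*,F^*+f\rangle\asymp\ell^\alpha,$$
and $|P|\le C\ell$ by (5.1). By (3.2), $|\dot\ell|\le C\ell^\alpha$ almost everywhere, so $\ell(t)\le C\int_t^\infty\ell^\alpha\le CP(t)$. Thus $P\asymp\ell$ and $-\dot P\asymp P^\alpha$. Integrating gives the rates for $\ell$.

Finally, $f_A=\Pi_A(f-g)$, where $g_i=\sum_{j\notin A}\psi_{ij}(v_i-v_j)$ is bounded. If $\iota_A\le1$, then for $i,i'\in A$ and $j\notin A$ we have
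$$\psi_{i'j}/\psi_{ij}=1+O(\iota_A),\qquad \psi_{i'j}|v_i-v_{i'}|\le C\iota_A^\alpha .$$
Hence $|g_i-g_{i'}|\le C\iota_A$, which proves (5.3). $\square$

We next consider the motion of the cluster centres. Let $L^{\rm ext}$ be the part of $L$ formed by the external pairs. It is smooth near $y$, and $\Pi L=\Pi L^{\rm ext}$. On $X_{\mathcal P}$, the operator $L_0=\Pi L^{\rm ext}(y)$ is positive definite, and $H_0=\Pi H$ is invertible by (R2). Define
$$\mathcal M(Y_1,Y_2)=(Y_2,\,-H_0Y_1-L_0Y_2)\qquad\text{on }X_{\mathcal P}^2. \tag{5.4}$$
This operator is hyperbolic. Indeed, an eigenvalue $\mathrm i\omega$ would give $(-\omega^2+\mathrm i\omega L_0+H_0)Y_1=0$ with $Y_1\ne0$. Pairing with $\overline{Y_1}$ and taking the imaginary part gives $\omega=0$, which contradicts (R2). If there is only one cluster, statements about $\mathcal M$ are vacuous.

**Lemma 5.3.** *Assume (H). If $\alpha=1$, then $|f|+|a|\le Ce^{-ct}$. If $\alpha>1$, then*
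$$|x-y|+|f|\le CR,\qquad |v|\le CR/t,\qquad |a|\le C/t .$$

*Proof.* By (2.2), the vector $Y=(-H_0^{-1}\Pi F(x),\Pi v)$ satisfies $|\dot Y-\mathcal MY|\le o(1)|Y|+C|\Pi^\perp v|$. Lemma 3.3 gives, for a large $t_0$,
$$|\Pi F(x(t))|+|\Pi v(t)|\le Ce^{-\eta t}+C\int_{t_0}^\infty e^{-\eta|t-s|}|\Pi^\perp v(s)|\,ds. \tag{5.5}$$
We shall use that $|\Pi^\perp\zeta|\le C\max_{e\text{ internal}}|\zeta_e|$ for all $\zeta\in X$.

$\diamond$ *Regular targets.* Lemma 5.2 and (3.2) give $|\Pi^\perp x|\le C\ell$ and $|\Pi^\perp v|\le C\ell^\alpha$. Taylor's formula and (R2) give $|x-y|\le C(|\Pi F(x)|+|\Pi^\perp x|)$.

If $\alpha=1$, (5.5) shows that $x-y$ and $v$ decay exponentially. By (3.1) and (3.2), so do $a$ and $f$. If $\alpha>1$, we get $|x-y|\le C\rho$, $|v|\le C\rho/t$ and $\mu\le C/t$. Then (3.1) gives $|a|\le C/t$, and the stated bounds follow.

$\diamond$ *The case $\alpha>1$, $\beta\le1/2$.* Here $H$ is positive definite. Put $\varepsilon=|x-y|$ and $q=\langle f,L^{-1}f\rangle$. We claim that
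$$\varepsilon^{2+\alpha}\le C(q+|a|^2). \tag{5.6}$$
For a small fixed $\delta>0$, let $\zeta$ be obtained by averaging $x-y$ over each component of the graph $\{e:r_e\le\delta\varepsilon\}$. These components lie inside clusters, so $|\zeta-(x-y)|\le C\delta\varepsilon$. It follows that
$$-\langle F(x)-F^*,\zeta\rangle\ge c\,\varepsilon^2,\qquad \langle L\zeta,\zeta\rangle\le C\delta^{-\alpha}\varepsilon^{2-\alpha}.$$
Since $F(x)-F^*=f+a$ and $L^{-1}$ is bounded, the Cauchy–Schwarz inequality proves (5.6).

By (5.2) and (3.2),
$$|v|^2\le C(q+\rho^{2\alpha}),\qquad D\le C(q+\rho^\alpha),\qquad \mu\le C(t^{-1}+|f|).$$
Thus (3.1) implies
$$\frac d{dt}|a|^2\le-c|a|^2+Cq+C\rho^\alpha(t^{-1}+|f|).$$
For a small $\vartheta>0$, set
$$\mathcal E=\tfrac12|v|^2+V(x)-V(y)+\langle F^*,x-y\rangle+\vartheta|a|^2\asymp|v|^2+\varepsilon^2+|a|^2 .$$
The derivative of $\mathcal E-\vartheta|a|^2$ equals $-\langle f,v\rangle$, which is at most $-q+C\rho^\alpha|f|$. Hence
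$$\dot{\mathcal E}\le-c(q+|a|^2)+C\rho^\alpha(t^{-1}+|f|).$$
We now use (5.6) and the bound on $|v|^2$, together with $|f|\le C\sqrt{\mathcal E}$ and $\rho^\alpha\le R^{1+\alpha}$. This gives
$$\dot{\mathcal E}\le-c\,\mathcal E^{1+\alpha/2}+CR^{1+\alpha}\big(R+\sqrt{\mathcal E}\big).$$
For a large constant $Q$, the function $QR^2$ is a strict supersolution. Therefore $\mathcal E\le CR^2$, and $\varepsilon+|f|\le CR$.

By (5.2), internal pairs now satisfy $|v_e|\le CR/t$ and $|v_e|/r_e\le C/t$. Then (5.5) gives $|v|\le CR/t$. So $\mu\le C/t$, and (3.1) gives $|a|\le C/t$. $\square$

*Proof of Theorem 5.1.* For external pairs, assertion 1 holds with $\theta_e=0$, because $|v|=o(\kappa)$. It remains to treat the internal pairs.

**The case $\alpha>1$.**

$\diamond$ *Separation of scales.* By (5.2) and Lemma 5.3,
$$t|\dot r_e|/r_e\le C\big(\rho/r_e+(r_e/R)^{\alpha-1}\big).$$
Choose $Q$ so large that the right-hand side is at most $1/(2\alpha)$ in the strip $Q\rho\le r_e\le R/Q$. In this strip, both $r_e/\rho$ and $r_e/R$ have logarithmic derivative at least $1/(2\alpha t)$. For large $t$, the distance $r_e$ can therefore cross the boundaries of the strip only upwards, and it cannot remain in the strip forever.

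In view of (3.2) and Lemma 5.3, every internal pair is thus either *tight*, meaning $r_e\asymp\rho$, or *loose*, meaning $r_e\asymp R$. Tight pairs exist, since $\ell\asymp\rho$. If $p$ is regular, all internal pairs are tight. By the triangle inequality, tightness defines a partition $\mathcal Q$ refining $\mathcal P$.

$\diamond$ *Tight pairs.* Let $A$ be a block of $\mathcal Q$ with at least two agents. Then $\iota_A\le C\rho/R$, so $f_A=O(t^{-c})$ by (5.3). In the time $s=\log t$, the curve $\xi=\Pi_Ax/\rho$ solves
$$L_A(\xi)\xi'=\frac1{\alpha-1}L_A(\xi)\xi+G_A+f_A,\qquad c\le|\xi_e|\le C .$$
The vector $L_A(\xi)\xi$ is the gradient of $\sum_{e\subset A}\Psi(|\xi_e|)$, where $\Psi'(r)=r^{1-\alpha}$. Lemma 3.4 gives $\xi'\to0$. This is assertion 1 with $\theta_e=1$.

$\diamond$ *Loose pairs.* If there are any, then $p$ is not regular, so $\beta\le1/2$ and $H$ is positive definite. Let $Z$ be the $H$-orthogonal complement of $X_{\mathcal P}$ in $X_{\mathcal Q}$, and let $\pi$ be the $H$-orthogonal projection of $X$ onto $Z$. For $h\in X$ and internal $e$,
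$$|h_e-(\pi h)_e|\le C\max_{e'\text{ tight}}|h_{e'}| .$$
Put $\xi=\pi(x-y)/R$. By Lemma 5.3, $\xi$ and $\xi'$ are bounded. For loose $e$ we obtain
$$x_e=R\big(\xi_e+O(\rho/R)\big),\qquad v_e=\frac Rt\Big(\xi_e'-\frac{\xi_e}\alpha+O(\rho/R)\Big).$$
In particular $c\le|\xi_e|\le C$.

Test $Lv=F(x)-a$ against a unit vector $\zeta\in Z$. Tight pairs drop out, and external pairs contribute $O(R/t)$. Pairs with $r_e\le\ell$ are eventually tight, so $\langle F^*,\zeta\rangle=0$ by (5.1). After division by $R$,
$$\sum_{e\text{ loose}}|\xi_e|^{-\alpha}\Big(\xi'_e-\frac{\xi_e}\alpha\Big)\cdot\zeta_e=-\langle H\xi,\zeta\rangle+O\Big(\frac\rho R+R+\frac1{tR}\Big).$$
The error is $O(e^{-cs})$. The form $\sum_{e\text{ loose}}|\xi_e|^{-\alpha}|\zeta_e|^2$ is positive definite on $Z$, because $Z\cap X_{\mathcal P}=\{0\}$. Lemma 3.4 applies with
$$\mathcal W(\xi)=\frac1\alpha\sum_{e\text{ loose}}\Psi(|\xi_e|)-\frac12\langle H\xi,\xi\rangle .$$
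It gives $\xi'\to0$, which is assertion 1 with $\theta_e=1-1/\alpha$.

**The case $\alpha=1$.** For a subset $A$ of a cluster with $|A|\ge2$, define
$$W_A=\sum_{e\subset A}r_e,\qquad k_A=-\frac{\dot W_A}{W_A},\qquad m_A=-\frac{\langle G_A,\Pi_Ax\rangle}{W_A},\qquad \Delta_A=\sum_{e\subset A}\frac{r_e}{W_A}\Big|J_e+k_A\frac{x_e}{r_e}\Big|^2 .$$
These quantities are bounded. With $\delta_A=\max_{e\subset A}|v_e+k_Ax_e|/W_A$, we have
$$\delta_A^2\le\Delta_A\le C\delta_A . \tag{5.7}$$
Moreover $\dot W_A=\langle L_Av,\Pi_Ax\rangle$, $\ \Delta_A=\langle L_Av,\Pi_Av\rangle/W_A-k_A^2$ and $|\Pi_Av|\le CW_A$. Inserting $L_Av=G_A+f_A$ gives
$$m_A=k_A+O(|f_A|),\qquad \dot m_A=-\Delta_A+O(|f_A|). \tag{5.8}$$

For each such $A$ and each partition of $A$, consider the two numbers
$$\pm\max\Big\{|\langle G_A,\zeta\rangle|:\ \zeta\in(\mathbb R^d)^A\text{ is constant on each block},\ \sum_{e\subset A}|\zeta_e|\le1\Big\}.$$
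Together they form a finite set $\Lambda$, which depends only on $y$. We prove by downward induction on $|A|$ that
$$\Delta_A\to0\qquad\text{and}\qquad k_A\to\lambda_A\ \text{ for some }\lambda_A\in\Lambda. \tag{5.9}$$

$\diamond$ *An alternative.* We first show that every sequence $t_m\to\infty$ has a subsequence along which one of the following holds:

- (a) $\Delta_A\to0$, and $k_A$ tends to a point of $\Lambda$;
- (b) $\iota_A\to0$, and $\Delta_A$ is bounded away from zero.

Suppose that $\iota_A\ge c$ along a subsequence. Then $A$ is not a whole cluster. Along a further subsequence, $W_B\le CW_A$ for some $B=A\cup\{j\}$, with $j\notin A$ in the same cluster. By the induction hypothesis and (5.7), $v_e+\lambda_Bx_e=o(W_A)$ for $e\subset A$. This gives (a).

Otherwise $\iota_A\to0$, and so $f_A\to0$, along the sequence. If (b) holds along no subsequence, we may assume that $\Delta_A\to0$, $k_A\to k$ and $\Pi_Ax/W_A\to\xi$. Then $J_e\to-k\xi_e/|\xi_e|$ whenever $\xi_e\neq0$. Hence
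$$\langle G_A,\zeta\rangle=-k\sum_{e\subset A:\ \xi_e\ne0}\frac{\xi_e}{|\xi_e|}\cdot\zeta_e$$
for every $\zeta$ that is constant on the clusters of $\xi$. For this partition, the maximum in the definition of $\Lambda$ equals $|k|$ and is attained at $\zeta=\xi$. So (a) holds.

$\diamond$ *Convergence of $k_A$.* Suppose that $k_A$ has no limit. Then there are a nondegenerate compact interval $I$ disjoint from $\Lambda$, and arbitrarily late time intervals on which $k_A$ stays in $I$ and passes from its left to its right endpoint. By the alternative, $\iota_A\to0$ and $\liminf\Delta_A>0$ as $t\to\infty$ within the set $\{k_A\in I\}$. By (5.3) and (5.8), $m_A$ decreases on these time intervals, while $m_A-k_A\to0$ on them. This is a contradiction.

$\diamond$ *Decay of $\Delta_A$.* Suppose that (b) holds along $t_m\to\infty$. Since $|\dot r_e|\le Cr_e$, we have $\iota_A\to0$ uniformly on $[t_m,t_m+1]$. By (5.8) and the convergence of $k_A$, it follows that $\int_{t_m}^{t_m+1}\Delta_A\to0$.

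On the other hand, for $t\in[t_m,t_m+1]$ the vector
$$L(t)\big(v(t)-v(t_m)\big)=f(t)-f(t_m)+\big(L(t_m)-L(t)\big)v(t_m)$$
has norm at most $C(t-t_m)+o(1)$, because $|\psi_e(t)/\psi_e(t_m)-1|\le C(t-t_m)$. Lemma 3.1 gives the same bound for $|J_e(t)-J_e(t_m)|$. The functions $x_e/r_e$ and $r_e/W_A$ are Lipschitz, so the bound also holds for $|\Delta_A(t)-\Delta_A(t_m)|$. This is incompatible with $\Delta_A(t_m)\ge c$. Thus (b) never occurs, and (5.9) follows.

Taking $A=e$ in (5.9), we get $v_e=-\lambda_ex_e+o(r_e)$ for every internal pair. Here $\lambda_e>0$, since $r_e\le n\ell\le Ce^{-ct}$. We set $\lambda=\max_e\lambda_e$ and $\theta_e=\lambda_e/\lambda$.

**Conclusion for all $\alpha\ge1$.** By the triangle inequality, the pairs with $\theta_e=1$ define an equivalence relation. Let $A$ be a class with at least two agents. Then assertion 2 holds, and $\iota_A=O(\rho^c)$. The bound in assertion 3 follows from (5.3) and Lemma 5.3. Finally, $\kappa r_e^{1-\alpha}\ge c$ for $e\subset A$, so
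$$-\langle G_A+f_A,\Pi_Ax\rangle=(1+o(1))\,\kappa\sum_{e\subset A}r_e^{2-\alpha}\ge c\,|\Pi_Ax| .$$
Since $f_A\to0$, this forces $G_A\ne0$. $\square$

## 6. Pattern formation

We now state the main result.

**Theorem 6.1.** *Let $n\ge2$, $d\ge2$, $\alpha\ge1$ and $\beta>0$, and let the target $p$ have distinct points. Assume that $p$ is regular, which is true for almost every $p$, or that $\alpha>1$ and $\beta\le1/2$.*

1. *The set $\mathcal S$ is contained in a countable union of Lipschitz submanifolds of $\Omega$ of codimension at least $d-1$. Every bounded solution starting outside $\mathcal S$ satisfies*
$$\inf_{t\ge0}\min_{i\ne j}|x_i(t)-x_j(t)|>0,\qquad |x(t)-p|+|v(t)|\le Ce^{-ct},$$
*with constants that may depend on the solution.*
2. *If in addition $\beta\le1$, these estimates hold for every datum in $\mathcal B=\Omega\setminus\mathcal S$. This set is open and has full Lebesgue measure, and $\mathcal S$ has Hausdorff dimension exactly $N-(d-1)$.*

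**Remark 6.2.** The planar and spatial simulations in [3] use $\alpha=1.1$ and $\beta=0.5$. For these values the theorem covers every target with distinct points, however symmetric. The restriction $d\ge2$ is necessary, since agents on a line cannot change their order [3, Remark 6.3].

To prove the theorem we split $\mathcal S$ into countably many pieces with uniform asymptotics. In Theorem 5.1, decrease $\sigma$ to a rational number in $(0,1/2]$ such that $|f_A|+|a|=o(\rho^\sigma)$ and $\theta_e\le1-2\sigma$ for all pairs crossing $A$. We call $(y,\rho,(\theta_e),A,\sigma)$ a *type* of the solution. There are at most countably many types, and we fix one.

With $\mathcal M$ from (5.4) and $\kappa_\infty=\lim_{t\to\infty}\kappa(t)$, choose $\epsilon\in(0,\sigma/2]$ such that
$$\mathcal M_\epsilon=\mathcal M-\tfrac12(\alpha+\epsilon)\kappa_\infty I$$
is hyperbolic. This excludes finitely many values if $\alpha=1$, and none if $\alpha>1$. Let $0<\delta\le\epsilon/(6\alpha)$. For an integer $T\ge1$, let $\mathcal S_T$ be the set of data of the given type whose solutions satisfy, for all $t\ge T$ and all $e$,
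$$\begin{gathered}|x-y|+|v|\le\delta,\qquad |v_e+\theta_e\kappa x_e|\le\delta\kappa r_e,\\ \rho^{\theta_e+\delta}\le r_e\le\rho^{\theta_e-\delta},\qquad |f_A|+|a|\le\rho^\sigma.\end{gathered} \tag{6.1}$$
Every datum of the given type belongs to some $\mathcal S_T$.

Take two solutions $x,\tilde x$ starting in $\mathcal S_T$, and a time $t_0\ge T$. A tilde marks quantities belonging to $\tilde x$. We set
$$h=x-\tilde x,\qquad d_0=|h(t_0)|+|\dot h(t_0)|,\qquad w=\rho^{\alpha+\epsilon},$$
$$\bar\psi_e=\tfrac12(\psi_e+\tilde\psi_e),\qquad\|\zeta\|^2=\sum_e\bar\psi_e|\zeta_e|^2\ge c|\zeta|^2\quad(\zeta\in X).$$
In the next two lemmas, constants depend only on the system, the type and $\epsilon$. The phrases "$\delta$ small" and "$t_0$ large" are uniform in the two solutions.

The first lemma controls the separation of the solutions. The averaged weights $\bar\psi_e$ let us do this even when $r_e$ and $\tilde r_e$ are not comparable.

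**Lemma 6.3.** *If $\delta$ is small and $t_0$ is large, then*
$$\int_{t_0}^\infty w\,\big(\kappa\|h\|^2+\kappa^{-1}\|\dot h\|^2+|h|^2\big)\,dt\le Cd_0^2 .$$

*Proof.* We have the exact identity
$$J_e-\tilde J_e=\bar\psi_e\dot h_e+b_e,\qquad b_e=\tfrac12(\psi_e-\tilde\psi_e)(v_e+\tilde v_e). \tag{6.2}$$
The inequality $\tanh(\alpha s)\le\alpha\tanh s$, with $s=\frac12|\log(r_e/\tilde r_e)|$, gives
$$\tfrac12|\psi_e-\tilde\psi_e|(r_e+\tilde r_e)\le\alpha\bar\psi_e|r_e-\tilde r_e|\le\alpha\bar\psi_e|h_e| .$$
By (6.1), $v_e+\tilde v_e$ differs from $-\theta_e\kappa(x_e+\tilde x_e)$ by at most $\delta\kappa(r_e+\tilde r_e)$. The leading part has a favourable sign:
$$-(\psi_e-\tilde\psi_e)(x_e+\tilde x_e)\cdot h_e=-(\psi_e-\tilde\psi_e)(r_e^2-\tilde r_e^2)\ge0 .$$
Together with (6.1), these observations give
$$|b_e|\le2\alpha\kappa\bar\psi_e|h_e|,\qquad b_e\cdot h_e\ge-\alpha\delta\kappa\bar\psi_e|h_e|^2,\qquad \frac d{dt}\bar\psi_e\le\alpha(1+\delta)\kappa\bar\psi_e. \tag{6.3}$$

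Let $\bar H=\int_0^1D^2V(\tilde x+sh)\,ds$. Then $|\bar H|\le C$ and $|\frac d{dt}\bar H|\le C(|v|+|\tilde v|)\le C\kappa$. Subtracting the equations of the two solutions, we get
$$\langle\ddot h+\bar Hh,\zeta\rangle+\sum_e(\bar\psi_e\dot h_e+b_e)\cdot\zeta_e=0\qquad\text{for all }\zeta\in X .$$
First take $\zeta=wh$. By (6.3), $\dot w=-(\alpha+\epsilon)\kappa w$ and $3\alpha\delta\le\epsilon/2$,
$$\frac d{dt}\Big[w\langle\dot h,h\rangle+\frac w2\|h\|^2\Big]\le w\Big(-\frac\epsilon4\kappa\|h\|^2-\langle\bar Hh,h\rangle+|\dot h|^2+C|h||\dot h|\Big). \tag{6.4}$$
Next take $\zeta=w\kappa^{-1}\dot h$. Since $\frac d{dt}(w/\kappa)=-(1+\epsilon)w$,
$$\frac d{dt}\Big[\frac w{2\kappa}\big(|\dot h|^2+\langle\bar Hh,h\rangle\big)\Big]\le-\frac w{2\kappa}\|\dot h\|^2+Cw\big(\kappa\|h\|^2+|h|^2+|\dot h|^2\big). \tag{6.5}$$
We have $w\|h\|^2\le C\rho^{\epsilon-\alpha\delta}|h|^2$ and $w/\kappa\le C\rho$. So both square brackets are $O(d_0^2)$ at $t_0$ and tend to zero at infinity.

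Define
$$I_0=\int_{t_0}^\infty w(|h|^2+|\dot h|^2)\,dt,\qquad I_1=\int_{t_0}^\infty w(\kappa\|h\|^2+\kappa^{-1}\|\dot h\|^2)\,dt .$$
The integral $I_0$ is finite because $w$ is integrable. Integrating (6.4) and then (6.5) gives $I_1\le C(d_0^2+I_0)$. It remains to prove that
$$I_0\le Cd_0^2+o(1)\,I_1\qquad\text{as }t_0\to\infty. \tag{6.6}$$

$\diamond$ *The case $\alpha>1$, $\beta\le1/2$.* Here $\bar H\ge c$, so (6.4) gives $I_0\le Cd_0^2+C\int_{t_0}^\infty w|\dot h|^2$. The last integral is at most $C\kappa(t_0)I_1$, and $\kappa(t_0)\to0$.

$\diamond$ *Regular targets.* The map $(x,v)\mapsto\Pi(F(x)-L^{\rm ext}(x)v)$ is smooth near $(y,0)$. Hence the bounded function $Y=\sqrt w\,(\Pi h,\Pi\dot h)$ satisfies
$$|\dot Y-\mathcal M_\epsilon Y|\le C\big(\delta+|\kappa-\kappa_\infty|\big)|Y|+C\sqrt w\,\big(|\Pi^\perp h|+|\Pi^\perp\dot h|\big).$$
For $\delta$ small and $t_0$ large, Lemma 3.3 and Young's convolution inequality give
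$$I_0\le Cd_0^2+C\int_{t_0}^\infty w\big(|\Pi^\perp h|^2+|\Pi^\perp\dot h|^2\big)\,dt .$$
For internal pairs and small $\delta$, assertion 2 of Theorem 5.1 and (6.1) give $\bar\psi_e^{-1}\le\rho^{\alpha(\theta_e-\delta)}=o(\kappa)$. Therefore $|\Pi^\perp\zeta|^2\le o(\kappa)\|\zeta\|^2$ for all $\zeta\in X$. Since $\kappa$ is bounded, (6.6) follows. $\square$

The second lemma is the torque constraint. For two configurations $g,\zeta$, define the antisymmetric matrix
$$g\wedge\zeta=\sum_{i\in A}\big[(\Pi_Ag)_i\otimes(\Pi_A\zeta)_i-(\Pi_A\zeta)_i\otimes(\Pi_Ag)_i\big].$$
Up to sign, $G_A\wedge x$ is the torque of the limiting control about the centre of $A$.

**Lemma 6.4.** *If $\delta$ is small and $t_0$ is large, then $|G_A\wedge h(t_0)|\le C\rho(t_0)^{\sigma/2}d_0$.*

*Proof.* The matrix
$$\sum_{i\in A}(L_Av)_i\otimes(\Pi_Av)_i=\sum_{e\subset A}\psi_e\,v_e\otimes v_e$$
is symmetric, so $L_Av\wedge v=0$. Thus $G_A\wedge v=-f_A\wedge v$, and likewise for the second solution. Subtracting,
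$$G_A\wedge\dot h=-f_A\wedge\dot h-(f_A-\tilde f_A)\wedge\tilde v .$$
By (2.2), we have $f_A-\tilde f_A=\Pi_A(g-\ddot h)$, where
$$g_i=F_i(x)-F_i(\tilde x)-\sum_{j\notin A}\big[\psi_{ij}(v_i-v_j)-\tilde\psi_{ij}(\tilde v_i-\tilde v_j)\big],\qquad i\in A .$$
Hence $\Theta=G_A\wedge h-\dot h\wedge\tilde v$ satisfies
$$\dot\Theta=-f_A\wedge\dot h-\dot h\wedge\tilde a-g\wedge\tilde v .$$

We estimate the factors using (6.1)–(6.3). Since $\theta_e=1$ inside $A$,
$$|\Pi_A\dot h|\le C\rho^{\alpha(1-\delta)/2}\|\dot h\|,\qquad |\Pi_A\tilde v|\le C\kappa\rho^{1-\delta}\le C\rho^{\alpha-\delta}.$$
Since $\theta_e\le1-2\sigma$ for crossing pairs,
$$|g|\le C|h|+C\rho^{-\alpha(1-2\sigma+\delta)/2}\big(\|\dot h\|+\kappa\|h\|\big).$$
Also $|f_A|\le\rho^\sigma$, $|\tilde a|\le\rho^\sigma$ and $\sigma\le1/2$. Combining these bounds, we obtain
$$\begin{aligned}|\dot\Theta|&\le C\rho^{\alpha/2+\sigma-2\alpha\delta}\big(\|\dot h\|+\kappa\|h\|+\kappa^{1/2}|h|\big)\\&\le C(\kappa\rho^\sigma)^{1/2}\,w^{1/2}\big(\kappa^{-1/2}\|\dot h\|+\kappa^{1/2}\|h\|+|h|\big),\end{aligned}$$
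where the second line uses $2\alpha\delta+\epsilon/2\le\sigma/2$.

Both solutions converge to $(y,0)$, so $\Theta\to0$. Moreover $\int_{t_0}^\infty\kappa\rho^\sigma\,dt=\rho(t_0)^\sigma/\sigma$. The Cauchy–Schwarz inequality and Lemma 6.3 give $|\Theta(t_0)|\le C\rho(t_0)^{\sigma/2}d_0$. Finally, $|\dot h\wedge\tilde v|(t_0)\le C\rho(t_0)^{\alpha-\delta}d_0$, and $\alpha-\delta\ge\sigma/2$. $\square$

*Proof of Theorem 6.1.* **Upper bound on the size of $\mathcal S$.** Choose $i\in A$ with $(G_A)_i\ne0$. Displacing only agent $i$ by $\omega\in\mathbb R^d$, and recentring, changes $G_A\wedge x$ by $(G_A)_i\otimes\omega-\omega\otimes(G_A)_i$. Hence the linear map $(x,v)\mapsto G_A\wedge x$ on $X^2$ has rank at least $d-1$. Let $\mathcal K$ be its kernel.

Fix $\delta$ small for the given type, then $T$, and then $t_0\ge T$ large. Consider the difference of the states at time $t_0$ of two solutions starting in $\mathcal S_T$. By Lemma 6.4, its component in $\mathcal K^\perp$ has at most half its length. These states therefore lie on the graph of a Lipschitz map from a subset of $\mathcal K$ to $\mathcal K^\perp$, which we extend to all of $\mathcal K$.

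The time-$t_0$ flow is a diffeomorphism of $\Omega$ onto an open subset of $\Omega$. So $\mathcal S_T$ lies in a Lipschitz submanifold of codimension at least $d-1$. Taking the union over $T$ and over the types, and using Proposition 4.1, we obtain assertion 1.

**Lower bound on the size of $\mathcal S$.** Let $\beta\le1$. By (2.4) and Proposition 4.1, $\Omega$ is the disjoint union of the open set $\mathcal B$ and the null set $\mathcal S$. It remains to show that $\mathcal H^{N-d+1}(\mathcal S)>0$. We use a topological obstruction of the kind familiar in feedback stabilization [1].

Choose a smooth map $\Gamma:\mathbb S^{d-1}\to\Omega$ such that $x_1-x_2=\omega$ at $\Gamma(\omega)$. For instance, rotate the first two agents about their midpoint and keep the others fixed far away.

Suppose that $\mathcal H^{N-d+1}(\mathcal S)=0$. For $r\le1$, the $r$-neighbourhood of $\Gamma(\mathbb S^{d-1})$ has volume $O(r^{N-d+1})$. Covering $\mathcal S$ by small balls then shows that the difference set $\mathcal S-\Gamma(\mathbb S^{d-1})$ is Lebesgue null. So some arbitrarily small translate of $\Gamma$ takes all its values in $\mathcal B$.

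By compactness and asymptotic stability, the solutions starting on this translate converge to $(p,0)$ uniformly in $\omega$. They never collide, so
$$(t,\omega)\longmapsto\frac{x_1(t)-x_2(t)}{|x_1(t)-x_2(t)|}$$
is a homotopy of maps $\mathbb S^{d-1}\to\mathbb S^{d-1}$. At $t=0$ the map is close to the identity and has degree one. For large $t$ it is close to a constant and has degree zero. This contradiction completes the proof. $\square$

**Remark 6.5.** For $\beta>1$, Theorem 6.1 and (2.4) give pattern formation for every regular target and almost every datum with $E(0)<E_*$. In the arXiv version of [3], Theorem 5.1(ii) asserts boundedness under the weaker condition $E(0)<(n-1)E_*$. We do not use that statement, since it fails for $\alpha,\beta>1$ and $n\ge3$.

To see this, put the first $n-1$ agents in their target relative positions, with a common velocity. Put the last agent at distance $r_0$ from their centre, receding with relative speed $s$, where $0<s^2<E_*/2$. Then $E(0)<\frac54E_*$.

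Consider the time during which the first $n-2$ terms of $V$ sum to at most $E_*/2$, and the last agent is at distance at least $(r_0+st)/2$ from the centre of the others. During this time the last term of $V$ is $E_*-o(1)$ as $r_0\to\infty$, so the others sum to at most $E_*/4+o(1)$. The relative velocity changes by at most $Cs^{-1}(r_0^{1-\alpha}+r_0^{2-2\beta})$. For large $r_0$, both conditions therefore persist forever, and the solution is unbounded.

## Conclusions and future work

For $d\ge2$ and under (H), bounded solutions violate (1.1) only on a set of data of codimension at least $d-1$, and those solutions collapse in a self-similar way. If also $\beta\le1$, the feedback of [3] produces the prescribed pattern from almost every initial state, and the codimension $d-1$ is exact.

Our argument leaves open the null set of non-regular targets when $\alpha=1$ or $\beta>1/2$. It is also qualitative: it does not estimate the measure of the data whose trajectories come within a given distance of a collision. Such an estimate, with explicit dependence on $n$, would be useful for large swarms.
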